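\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\newcommand{\tW}{\tilde W}
\newcommand{\tS}{\tilde S}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1:}}\par\smallskip\noindent}

\begin{document}

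\title{The Strong Converse Exponent for Testing Against Independence over Noisy Channels with Feedback or Binary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer describes a memoryless source over a discrete memoryless channel (DMC) to a detector, which tests whether the source is independent of its own data. All alphabets are finite. If the type II error-exponent is required to exceed a threshold, which depends on the DMC only through its capacity, the type I error probability tends to one. We study the exact exponential rate of this convergence. When the observer has noiseless output feedback, we give a single-letter formula for every DMC. Without feedback, we give a single-letter formula for every binary-input DMC, and for every DMC whose positive entries factor as $A(x)B(y)$, such as a noiseless or an erasure channel. Both formulas hold for every product alternative of full support. In contrast with channel coding above capacity, feedback can change the exponent, already for the binary symmetric channel. For a general DMC without feedback we give single-letter bounds and identify an obstacle to closing them: the exponents of a family of strictly positive channels determine, in a limit, the Shannon capacity of any given graph.
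\end{abstract}

\section{Introduction}
Distributed hypothesis testing (HT) under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. An \textit{observer} sees $U^n$ and sends a description of it to a \textit{detector}, which sees $V^n$ and decides between two i.i.d.\ laws for $(U^n,V^n)$. We consider the hypotheses
\begin{subequations}\label{hyp}
\begin{align}
H_0&:~(U^n,V^n)\sim P_{UV}^n,\\
H_1&:~(U^n,V^n)\sim Q_U^n\times Q_V^n,
\end{align}
\end{subequations}
where $Q_U$ and $Q_V$ have full support. The case $Q_U=P_U$, $Q_V=P_V$ is \textit{testing against independence} (TAI). Throughout, alphabets are finite and logarithms are natural. Distributed HT has been studied for noiseless links in \cite{AC,Han,SHA,RW,WK,WuW}, and for noisy channels in \cite{SD20,SW,SDtrade,SDsc}, among other works.

We use the model of \cite{SD20,SDsc}. The observer has $m=\lfloor\tau n\rfloor$ uses of a discrete memoryless channel (DMC) $\Gamma(y|x)$ from $\X$ to $\Y$, where $\tau>0$ is fixed. Every output is assumed to be reachable from some input. The observer holds a private finite-valued random variable (r.v.) $Z$, independent of the sources, and transmits $X_i=f_i(Z,U^n)$. In the model \textit{with feedback} it also sees the past channel outputs, and transmits $X_i=f_i(Z,U^n,Y^{i-1})$. The detector accepts $H_0$ with probability $t(V^n,Y^m)\in[0,1]$. The type I and type II error probabilities are
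\[
\alpha_n=1-\Ex_{H_0}[t(V^n,Y^m)],\qquad \beta_n=\Ex_{H_1}[t(V^n,Y^m)].
\]

For TAI, the largest type II error-exponent compatible with $\alpha_n\to0$ is \cite{SD20}
\begin{equation}\label{theta}
\theta:=\max\{I(V;W):~V-U-W,~I(U;W)\le\tau C\},
\end{equation}
where $C$ is the capacity of $\Gamma$. Feedback does not change this value \cite{SW}. The strong converse of Sreekumar and G\"und\"uz \cite{SDsc} states that any larger exponent forces $\alpha_n\to1$. Our subject is the speed of this convergence.

\begin{definition}\label{def}
For $\kappa\ge0$, let $\Psi_n(\kappa)$ be the supremum of $1-\alpha_n$ over all schemes without feedback that satisfy $\beta_n\le e^{-n\kappa}$. The strong converse exponent is
\[
E(\kappa):=\lim_{n\to\infty}-\frac1n\log\Psi_n(\kappa).
\]
The same quantity for schemes with feedback is denoted by $E_\fb(\kappa)$.
\end{definition}

Two schemes can be run in succession, accepting $H_0$ only if both do. Hence $\Psi_{n+n'}\ge\Psi_n\Psi_{n'}$. By Fekete's lemma the limit exists, and
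\begin{equation}\label{everyn}
\beta_n\le e^{-n\kappa}\quad\Longrightarrow\quad 1-\alpha_n\le e^{-nE(\kappa)}\qquad\text{for every }n.
\end{equation}
Multiplying $t$ by a constant in $(0,1]$ multiplies both $1-\alpha_n$ and $\beta_n$ by that constant. We call this \textit{thinning}. It shows that $E(\kappa)\le\kappa$, and that $\beta_n\le e^{-n\kappa+o(n)}$ suffices in achievability proofs. These remarks also apply to $E_\fb$, and clearly $E_\fb\le E$.

For channel coding, the strong converse exponent was found by Arimoto \cite{Ari} and by Dueck and K\"orner \cite{DK}, and feedback does not affect it \cite{CKfb}. For source coding with a helper, Oohama \cite{Ooh} gave a bound, and Takeuchi and Watanabe \cite{TakW} found the exact exponent. Watanabe \cite{Wat} then solved the Wyner--Ziv problem. These last two results, both for noiseless links, are the closest to ours. For TAI, non-asymptotic converse bounds appear in \cite{LHV} for a noiseless link and in \cite{SDsc} for a DMC. To our knowledge, the exact exponent was not known in either setting.

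Following a condition of Csisz\'ar and Narayan \cite{CN}, call $\Gamma$ \textit{factorizable} if there are positive functions $A$ and $B$ such that $\Gamma(y|x)=A(x)B(y)$ whenever $\Gamma(y|x)>0$. Noiseless channels, erasure channels and the Z-channel are factorizable. We prove the following.
\begin{itemize}
\item $E_\fb$ has a single-letter formula for every DMC. The exponent $E$ has one for every binary-input or factorizable DMC. For any other DMC, $E$ lies between the two formulas (Theorem \ref{main}).
\item Over a binary symmetric channel, $E_\fb(\kappa)<E(\kappa)$ can hold for all $\kappa$ slightly above $\theta$ (Example \ref{bsc}).
\item For TAI over certain strictly positive channels, $E$ determines a multi-letter quantity that converges to the Shannon capacity of a prescribed graph. For the pentagon, neither formula equals $E$ (Theorem \ref{graph}).
\end{itemize}

We now describe the method. The converse starts from the change of measure technique of Tyagi and Watanabe \cite{TW}. Unlike \cite{SDsc}, we do not blow up the acceptance region. That step compares the probabilities of neighbouring output sequences, which requires positive transition probabilities. Instead, we let the change of measure act on the channel noise and on the Markov chain, and keep the resulting divergences in the exponent. On the source side this is the idea of \cite{TakW}.

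The new difficulty is that $\beta_n$ involves the law $Q_{Y^m}$ of the channel output under $H_1$. This law depends on the code, and it must be bounded from below on outputs that are atypical under both hypotheses. Three kinds of input contribute to it. The first is the correct codeword. The second is a special \textit{alarm} word, as in unequal error protection \cite{BNZ,SD20,SW}. The third consists of all the other codewords. With feedback, an observer that sees a wrong output can switch to the alarm word, in the spirit of \cite{YI}, and the third contribution disappears. Without feedback it can dominate. We then have to prove that no code makes it exponentially smaller than a random code does. The following two lemmas serve this purpose.

Let $\pi$ be a strictly positive distribution on a finite set. A stochastic matrix $N$ on this set is called \textit{$\pi$-positive} if the matrix $\pi(y)N(y'|y)$ is symmetric and positive semidefinite. This property is preserved under tensor products. We write $(\Phi N)(y')=\sum_y\Phi(y)N(y'|y)$ and $(Nf)(y)=\sum_{y'}N(y'|y)f(y')$. The first lemma is a form of the maximum diversity theorem of Leinster and Meckes \cite{LM}, and we include a short proof.

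\begin{lemma}\label{div}
If $N$ is $\pi$-positive and $\Phi\ge0$, then
\[
\sum_{y:\,\Phi(y)>0}\pi(y)\frac{\Phi(y)}{(\Phi N)(y)}\le1 .
\]
\end{lemma}
\begin{IEEEproof}
Put $G(y,y')=\pi(y)N(y'|y)$ and $f=\Phi/\pi$. By symmetry, $\Phi N=\pi\cdot Nf$. The diagonal of $G$ is positive, since $G$ is positive semidefinite and has no zero row. Let $r=f/Nf$ where $f>0$, and $r=0$ elsewhere. Then
\[
(\Ex_\pi r)^2\le\sum_{y,y'}G(y,y')r(y)r(y')\le\sum_{y,y':\,f(y)>0}G(y,y')\frac{f(y)f(y')}{(Nf)(y)^2}=\Ex_\pi r .
\]
The first inequality is positive semidefiniteness applied to $r-\Ex_\pi r$. The second uses the symmetry of $G$ and $1/(uv)\le(u^{-2}+v^{-2})/2$. Hence $\Ex_\pi r\le1$.
\end{IEEEproof}

Next, let $p$ be a distribution on $\X\times\Y$ that vanishes wherever $\Gamma$ does. Denote its marginals by $p_X$ and $\pi$, and their supports by $\X_p$ and $\Y_p$. Let $\C(p)$ be the set of all distributions that have these marginals and vanish wherever $\Gamma$ does. Put $\delta(p')=D(p'\|p_X\times\Gamma)$, and define
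\[
\hat p:=\arg\min_{p'\in\C(p)}\delta(p'),\qquad
\check p:=\arg\min\{\delta(p'):~p'\in\C(p),~\Ex_{p'}\log\Gamma\ge\Ex_p\log\Gamma\}.
\]
Let $\hat\Gamma$ and $\check\Gamma$ be the corresponding channels from $\X_p$ to $\Y_p$.

\begin{lemma}\label{proj}
\begin{enumerate}
\item[(i)] $\Ex_p\log(\check\Gamma/\Gamma)\ge\delta(\check p)$.
\item[(ii)] There are real functions $\phi$ and $\psi$ such that $\Gamma(y|x)\ge e^{\phi(x)+\psi(y)}\hat\Gamma(y|x)$ on $\X_p\times\Y_p$ and $\Ex_p[\phi(X)+\psi(Y)]=-\delta(\hat p)$.
\item[(iii)] If $\Gamma$ has binary input or is factorizable, then $\hat\Gamma=\check\Gamma N$ for some $\pi$-positive $N$ on $\Y_p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use Csisz\'ar's inequality \cite{Cs75}: if $p^*$ minimizes $D(\cdot\|r)$ over a closed convex set, then $D(p'\|r)\ge D(p'\|p^*)+D(p^*\|r)$ for every $p'$ in the set. Taking $p^*=\check p$ and $p'=p$ gives (i).

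Taking $p^*=\hat p$ shows that the support of $\hat p$ contains that of every member of $\C(p)$. We may perturb $\hat p$ in both directions along any signed measure that has zero marginals and lives on this support. Hence $\log(\Gamma/\hat\Gamma)$ is orthogonal to all such measures, and so it has the form $\phi(x)+\psi(y)$ on the support. Since $p$ and $\hat p$ have the same marginals, (ii) follows. For the same reason,
\begin{equation}\label{pyth}
\delta(p')=D(p'\|\hat p)+\delta(\hat p)\qquad\text{for all }p'\in\C(p).
\end{equation}

For (iii), take $N$ to be the identity if $\check p=\hat p$. This covers factorizable channels, for which $\Ex_{p'}\log\Gamma$ is constant on $\C(p)$. Now let $\X=\{0,1\}$ and $\check p\ne\hat p$. Put
\[
\hat\eta(y)=\hat p(1,y)/\pi(y),\qquad \check\eta(y)=\check p(1,y)/\pi(y),\qquad \xi=\check\eta-\hat\eta .
\]
Then $\Ex_\pi\xi=0$. By the support property, $\xi(y)\ne0$ implies $0<\hat\eta(y)<1$. For such $y$, the odds $\hat\eta(y)/(1-\hat\eta(y))$ are a constant multiple of $\Gamma(y|1)/\Gamma(y|0)$. We claim that
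\begin{equation}\label{cross}
\xi(y)>0>\xi(y')\quad\Longrightarrow\quad\hat\eta(y)>\hat\eta(y').
\end{equation}
Suppose instead that $\hat\eta(y)\le\hat\eta(y')$. In $\check p$, move a small mass from $(1,y)$ to $(0,y)$, and the same mass from $(0,y')$ to $(1,y')$. This preserves the marginals and does not decrease $\Ex\log\Gamma$. It moves $\check\eta$ towards $\hat\eta$ at both points, so it strictly decreases $\delta$ by \eqref{pyth}. This contradicts the definition of $\check p$, and proves \eqref{cross}.

For $\xi(y)>0>\xi(y')$, define the weights
\[
w(y,y')=w(y',y)=\frac{\pi(y)\xi(y)\,\pi(y')|\xi(y')|}{(\hat\eta(y)-\hat\eta(y'))\,\Ex_\pi\max\{\xi,0\}}>0 ,
\]
and set all other weights to zero. Let $(\mathcal Lf)(y)=\pi(y)^{-1}\sum_{y'}w(y,y')(f(y)-f(y'))$. Substitution gives $\mathcal L\hat\eta=\xi$. Since $-\mathcal L$ generates a Markov chain that is reversible for $\pi$, the matrix
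\[
N=(I+\mathcal L)^{-1}=\int_0^\infty e^{-u}e^{-u\mathcal L}\,du
\]
is stochastic and $\pi$-positive. It satisfies $N\check\eta=\hat\eta$ and $N(1-\check\eta)=1-\hat\eta$. By reversibility, these identities say that $\check\Gamma N=\hat\Gamma$.
\end{IEEEproof}

\section{Main results}
An \textit{admissible pair} consists of a law of $(\tU,\tV,\tW)$, with $\tW$ finite-valued, and a law of $(\tS,\tX,\tY)$ on $\X\times\X\times\Y$, such that $P_{UV}(\tU,\tV)>0$ and $\Gamma(\tY|\tX)>0$ almost surely. For such a pair, define the source terms
\begin{align*}
a&:=D(P_{\tU|\tW}\|Q_U|P_{\tW}), & b&:=D(P_{\tV|\tW}\|Q_V|P_{\tW}),\\
c&:=D(P_{\tU\tV|\tW}\|P_{UV}|P_{\tW}), & R_s&:=I(\tU;\tW),
\end{align*}
and the channel terms
\[
d:=\tau D(P_{\tY|\tS\tX}\|\Gamma(\cdot|\tX)\,|P_{\tS\tX}),\qquad R_c:=\tau I(\tX;\tY|\tS),\qquad
\Lambda:=\tau\,\Ex\log\frac{\Gamma(\tY|\tX)}{\Gamma(\tY|\tS)}\in(-\infty,\infty].
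\]
Let $\hat d$ be the minimum of $d$ over all laws with the same marginals $P_{\tS\tX}$ and $P_{\tS\tY}$. Set
\begin{align*}
J_1&:=c+d-R_s, & J_2&:=c+d-R_c,\\
J_3&:=\kappa+c-b-a, & J_4&:=\kappa+c-b-\Lambda, & J_5&:=\tfrac12\big(J_2+J_3+d-\hat d\big),
\end{align*}
and
\[
F_\fb(\kappa):=\inf\max\{J_1,J_2,J_3,J_4\},\qquad F(\kappa):=\inf\max\{J_1,J_2,J_3,J_4,J_5\},
\]
where the infima are over admissible pairs. The terms $J_1$ and $J_2$ reflect the number of codewords that the source and the channel can support. The terms $J_3$, $J_4$ and $J_5$ correspond to the correct codeword, the alarm word and the other codewords.

Since $R_s=a-D(P_{\tU}\|Q_U)$, the support lemma \cite{CK}, applied to $P_{\tU}$, $a$, $b$ and $c$, shows that $\tW$ needs at most $|\U|+2$ values. With $h:=\tau H(\tY|\tS)$ and $\ell:=\tau\Ex\log\Gamma(\tY|\tX)$, we have
\begin{align}
c-R_s&=D(P_{\tU}\|P_U)+D(P_{\tV|\tU\tW}\|P_{V|U}|P_{\tU\tW})\ge0,\label{id1}\\
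R_c-d&=h+\ell.\label{id2}
\end{align}

\begin{theorem}\label{main}
Consider the hypotheses \eqref{hyp}, and let $\tau>0$ and $\kappa\ge0$.
\begin{enumerate}
\item[(a)] For every DMC, $E_\fb(\kappa)=F_\fb(\kappa)$.
\item[(b)] For every DMC, $F_\fb(\kappa)\le E(\kappa)\le F(\kappa)$.
\item[(c)] If $\Gamma$ has binary input or is factorizable, then $E(\kappa)=F(\kappa)$. If $\Gamma$ is factorizable, then also $F(\kappa)=F_\fb(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We begin with the converse parts. There we evaluate the channel terms with $m/n$ in place of $\tau$. Each of these terms is $\tau$ times a uniformly bounded quantity, unless it is $\Lambda=\infty$. The replacement therefore changes $F$ and $F_\fb$ by $O(1/n)$.

\step{Change of measure}
Consider a scheme, possibly with feedback, with $\beta_n\le e^{-n\kappa}$ and $1-\alpha_n=e^{-ng}>0$. Let
\[
\gamma(y^m|z,u^n):=\prod_{i=1}^m\Gamma\big(y_i|f_i(z,u^n,y^{i-1})\big).
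\]
Under $H_0$, the law of $(Z,U^n,V^n,Y^m)$ is $P=P_ZP_{UV}^n\gamma$. Under $H_1$, the law of $(V^n,Y^m)$ is $Q_V^n\times Q_{Y^m}$, where
\begin{equation}\label{QY}
Q_{Y^m}(y^m)=\sum_{z,u^n}P_Z(z)Q_U^n(u^n)\gamma(y^m|z,u^n).
\end{equation}
Let $(\tZ,\tU^n,\tV^n,\tY^m)$ have the law $\tilde P=e^{ng}\,t\,P$, and put $\tX_i=f_i(\tZ,\tU^n,\tY^{i-1})$. Define
\begin{align*}
a_n&:=\tfrac1nD(P_{\tZ\tU^n|\tY^m}\|P_ZQ_U^n|P_{\tY^m}), & b_n&:=\tfrac1nD(P_{\tV^n|\tY^m}\|Q_V^n|P_{\tY^m}),\\
c_n&:=\tfrac1nD(P_{\tZ\tU^n\tV^n|\tY^m}\|P_ZP_{UV}^n|P_{\tY^m}), & h_n&:=\tfrac1nH(\tY^m),\\
\ell_n&:=\tfrac1n\Ex\log\gamma(\tY^m|\tZ,\tU^n), & q_n&:=-\tfrac1n\Ex\log Q_{Y^m}(\tY^m).
\end{align*}
All of these are finite. Since $t\le1$,
\begin{equation}\label{cost}
g\ge\Delta:=\tfrac1nD(\tilde P\|P)=c_n-h_n-\ell_n .
\end{equation}
The density of $\tilde P$ with respect to $P$ depends only on $(v^n,y^m)$, so $D(P_{\tV^n\tY^m}\|P_{V^nY^m})=n\Delta$. Jensen's inequality gives
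\[
\beta_ne^{ng}\ge\Ex\,\frac{Q_V^n(\tV^n)Q_{Y^m}(\tY^m)}{P_{V^nY^m}(\tV^n,\tY^m)}
\ge\exp\big\{n\Delta-D(P_{\tV^n\tY^m}\|Q_V^n\times Q_{Y^m})\big\}.
\]
The last divergence equals $n(b_n-h_n+q_n)$. Therefore
\begin{equation}\label{llr}
\kappa-g\le b_n-c_n+\ell_n+q_n .
\end{equation}

\step{Two bounds on the output law}
For a distribution $\mu$, a function $f\ge0$ and any distribution $\mu'\ll\mu$, Jensen's inequality gives
\begin{equation}\label{var}
\log\Ex_\mu f\ge\Ex_{\mu'}\log f-D(\mu'\|\mu).
\end{equation}
Apply this to \eqref{QY} with $\mu'=P_{\tZ\tU^n|\tY^m=y^m}$, and average over $\tY^m$. We obtain
\begin{equation}\label{q1}
\ell_n+q_n\le a_n .
\end{equation}
Next, apply it with $\mu'=\mu=P_ZQ_U^n$. This shows that some fixed pair $(z',u'^n)$ satisfies
\begin{equation}\label{q2pre}
nq_n\le-\Ex\log\gamma(\tY^m|z',u'^n)=-\sum_{i=1}^m\Ex\log\Gamma(\tY_i|\tS_i),\qquad \tS_i:=f_i(z',u'^n,\tY^{i-1}).
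\end{equation}
Let $T$ and $T'$ be uniform on $\{1,\dots,n\}$ and $\{1,\dots,m\}$, independent of all other r.v.'s. The choice
\begin{equation}\label{aux}
(\tU,\tV,\tW):=\big(\tU_T,\tV_T,(T,\tV^{T-1},\tY^m)\big),\qquad(\tS,\tX,\tY):=(\tS_{T'},\tX_{T'},\tY_{T'})
\end{equation}
is an admissible pair. For this pair $\ell_n=\ell$, and \eqref{q2pre} reads
\begin{equation}\label{q2}
\ell_n+q_n\le\Lambda .
\end{equation}
Appendix \ref{appA} shows that
\begin{equation}\label{single}
b_n=b,\qquad c_n\ge c,\qquad c_n-a_n\ge c-a,\qquad h_n\le h,\qquad\Delta\ge J_1 .
\end{equation}
By \eqref{cost}, \eqref{single} and \eqref{id2}, we have $g\ge J_1$ and $g\ge c-h-\ell=J_2$. Substituting \eqref{q1} and \eqref{q2} into \eqref{llr} and using \eqref{single} gives $g\ge J_3$ and $g\ge J_4$. Thus $E(\kappa)\ge E_\fb(\kappa)\ge F_\fb(\kappa)$.

\step{A third bound in the absence of feedback}
Suppose now that the scheme has no feedback, and that $\Gamma$ has binary input or is factorizable. Then $\tS^m$ is a fixed sequence $s^m$. For each symbol $s$ that occurs in it, apply Lemma \ref{proj} to $p_s:=P_{\tX\tY|\tS=s}$, and index the resulting objects by $s$. We have
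\[
\hat d=\tau\sum_sP_{\tS}(s)\delta(\hat p_s),\qquad\text{and we put}\qquad\check d:=\tau\sum_sP_{\tS}(s)\delta(\check p_s).
\]
Let $\pi$, $N$, $\check\Gamma$ and $\hat\Gamma$ denote the tensor products along $s^m$. Let $\phi(x^m)=\sum_i\phi_{s_i}(x_i)$ and $\psi(y^m)=\sum_i\psi_{s_i}(y_i)$. Almost surely, $\tX^m\in\prod_i\X_{p_{s_i}}$ and $\tY^m\in\prod_i\Y_{p_{s_i}}$. On the second of these sets, define
\[
\Phi(y^m):=\sum_{z,u^n}P_Z(z)Q_U^n(u^n)\,e^{\phi(x^m)}\check\Gamma(y^m|x^m),\qquad x^m=x^m(z,u^n),
\]
where terms with $x^m\notin\prod_i\X_{p_{s_i}}$ are set to zero. Parts (ii) and (iii) of Lemma \ref{proj} give
\begin{equation}\label{t1}
Q_{Y^m}(y^m)\ge e^{\psi(y^m)}(\Phi N)(y^m).
\end{equation}
Apply \eqref{var} to $\Phi$ as in the proof of \eqref{q1}, and use Lemma \ref{proj}(i). This gives
\begin{equation}\label{t2}
\Ex\log\Phi(\tY^m)\ge-na_n+\Ex\phi(\tX^m)+n(\ell+\check d).
\end{equation}
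In particular $\Phi(\tY^m)>0$ almost surely. By \eqref{var} and Lemma \ref{div},
\begin{equation}\label{t3}
\Ex\log\frac{\Phi(\tY^m)}{(\Phi N)(\tY^m)}\le D(P_{\tY^m}\|\pi)=n(h-h_n).
\end{equation}
Lemma \ref{proj}(ii) also gives $\Ex[\phi(\tX^m)+\psi(\tY^m)]=-n\hat d$. Combining \eqref{t1}--\eqref{t3}, we obtain
\[
\ell+q_n\le a_n+h-h_n+\hat d-\check d .
\]
Substitute this into \eqref{llr}, subtract \eqref{cost}, and use \eqref{single}. The unknown entropy $h_n$ cancels:
\begin{equation}\label{third}
\kappa-2g\le a_n+b_n-2c_n+h+\ell+\hat d-\check d\le a+b-2c+h+\ell+\hat d-\check d .
\end{equation}
Now replace each $p_s$ by $\check p_s$. The marginals $P_{\tS\tX}$ and $P_{\tS\tY}$ are unchanged, and hence so are $h$ and $\hat d$. The term $d$ becomes $\check d\le d$, while $\ell$ and $\Lambda$ do not decrease. So none of $J_1,\dots,J_4$ increases. By \eqref{id2}, every admissible pair satisfies
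\[
2J_5=\kappa-a-b+2c-h-\ell+d-\hat d .
\]
Hence \eqref{third} gives $g\ge J_5$ for the new pair. This proves $E(\kappa)\ge F(\kappa)$.

\step{Constructing a base code}
We turn to achievability, for an arbitrary DMC. Fix an admissible pair and a number $g\ge\max\{J_1,J_2\}$. Put $R:=c+d-g$, so that $R\le\min\{R_s,R_c\}$. Approximate the two laws by an $n$-type and an $m$-type with the same supports. We use the standard estimates for types \cite[Ch.~2]{CK}, and write sequences without superscripts.

Fix an alarm word $s$ of type $P_{\tS}$. Let $\T_U(w)$, $\T_V(w)$, $\T_{UV}(w)$, $\T_X(s)$, $\T_Y(s)$ and $\T_Y(s,x)$ be the conditional type classes. Draw $w_1,\dots,w_M$ uniformly from the type class of $P_{\tW}$, and $x_1,\dots,x_M$ uniformly from $\T_X(s)$, all independently. A fixed $u$ of type $P_{\tU}$ lies in $\T_U(w_j)$ with probability $\rho_1=e^{-nR_s+o(n)}$. A fixed $y\in\T_Y(s)$ lies in $\T_Y(s,x_j)$ with probability
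\[
\rho_2=|\T_Y(s,x_j)|/|\T_Y(s)|=e^{-nR_c+o(n)}.
\]
Choose
\[
M:=1+\big\lfloor\min\{e^{nR},(4\rho_1)^{-1},(4\rho_2)^{-1}\}\big\rfloor,\qquad\zeta:=\min\{1,e^{nR}\}.
\]
Then $\zeta M=e^{nR+o(n)}$ and $M-1\le e^{nR}$, whatever the sign of $R$.

By symmetry, $\bar\gamma:=\Ex\,\Gamma^m(y|x_j)$ is the same for all $y\in\T_Y(s)$. Summing over joint types, and using that $\hat d$ is lower semicontinuous in the two marginals, we get
\begin{equation}\label{gbar}
\bar\gamma\,|\T_Y(s)|=\Gamma^m(\T_Y(s)|x_j)\le e^{-n\hat d+o(n)}.
\end{equation}
Let $\A_j$ be the set of $u\in\T_U(w_j)$ that lie in no other $\T_U(w_l)$, and let $\B_j:=\T_V(w_j)$. Let $\D_j$ be the set of $y\in\T_Y(s,x_j)$ that lie in no other $\T_Y(s,x_l)$ and satisfy
\[
\sum_{l\ne j}\Gamma^m(y|x_l)\le4(M-1)\bar\gamma .
\]
Condition on $(w_j,x_j)$. Each $u\in\T_U(w_j)$ lies in $\A_j$ with probability at least $3/4$, by the union bound. Independently, each $y\in\T_Y(s,x_j)$ lies in $\D_j$ with probability at least $1/2$, by the union bound and Markov's inequality. Moreover $P_{UV}^n(\T_{UV}(w_j))=e^{-nc+o(n)}$ and $\Gamma^m(\T_Y(s,x_j)|x_j)=e^{-nd+o(n)}$. Hence we can fix a codebook for which
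\begin{equation}\label{p0}
p_0:=\zeta\sum_jP_{UV}^n(\A_j\times\B_j)\,\Gamma^m(\D_j|x_j)\ge e^{-n(c+d-R)-o(n)}=e^{-ng-o(n)}.
\end{equation}
Up to factors $e^{o(n)}$, every $j$ satisfies
\begin{gather*}
Q_U^n(\A_j)\le e^{-na},\qquad Q_V^n(\B_j)\le e^{-nb},\qquad\Gamma^m(\D_j|x_j)\le e^{-nd},\\
\Gamma^m(\D_j|s)\le e^{-n(d+\Lambda)},\qquad\sum_{l\ne j}\Gamma^m(\D_j|x_l)\le e^{n(R-R_c-\hat d)}.
\end{gather*}
The fourth probability is zero if $\Lambda=\infty$, and the last bound follows from \eqref{gbar}. Substituting $R=c+d-g$, we find
\begin{align}
\beta'&:=\zeta\sum_jQ_V^n(\B_j)Q_U^n(\A_j)\Gamma^m(\D_j|x_j)\le e^{-n(\kappa+g-J_3)+o(n)},\label{b1}\\
\beta''&:=\zeta\sum_jQ_V^n(\B_j)\Gamma^m(\D_j|s)\le e^{-n(\kappa+g-J_4)+o(n)},\label{b2}\\
\beta'''&:=\zeta\sum_jQ_V^n(\B_j)\sum_{l\ne j}Q_U^n(\A_l)\Gamma^m(\D_j|x_l)\le e^{-n(\kappa+2g-2J_5)+o(n)}.\label{b3}
\end{align}

\step{Achievability without feedback}
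Take $g=\max\{J_1,\dots,J_5\}$. The observer sends $x_j$ if $U^n\in\A_j$, and sends $s$ if there is no such $j$. The detector accepts with probability $\zeta$ on $\bigcup_j\B_j\times\D_j$, and rejects elsewhere. Then $1-\alpha_n\ge p_0$ and $\beta_n\le\beta'+\beta''+\beta'''$. By \eqref{p0}--\eqref{b3}, $E(\kappa)\le g$. Hence $E(\kappa)\le F(\kappa)$.

\step{Achievability with feedback}
Take $g=\max\{J_1,\dots,J_4\}$, and use the base code on $k$ successive blocks. The detector applies the above test to each block, with independent randomization, and accepts if all $k$ blocks pass. The observer raises an alarm before a block if its source block lies in no $\A_j$. It also raises an alarm after a block in which it sent $x_j$ and the output fell outside $\D_j$. Once an alarm has been raised, it sends $s$ in every remaining block.

Under $H_0$, the acceptance probability is at least $p_0^k$. Now consider $H_1$. Given that there has been no alarm, a block passes without causing one with probability $\beta'$, because the sets $\D_j$ are disjoint. Each block after the one that caused the alarm passes with probability $\beta''$. The type II error probability is therefore at most
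\[
(\beta')^k+\sum_{i=1}^k(\beta')^{i-1}(\beta'')^{k-i}\le(k+1)\max\{\beta',\beta''\}^{k-1}.
\]
Let $k\to\infty$ and then $n\to\infty$. By \eqref{p0}--\eqref{b2} and thinning, $E_\fb(\kappa)\le g$. Hence $E_\fb(\kappa)\le F_\fb(\kappa)$.

\step{Factorizable channels}
For a factorizable channel, $\ell$ and $\Lambda$ depend only on $P_{\tS\tX}$ and $P_{\tS\tY}$. Replacing the channel law by the minimizer that defines $\hat d$ therefore increases none of $J_1,\dots,J_4$. After this replacement, $J_5=(J_2+J_3)/2$ is redundant. So $F=F_\fb$.
\end{IEEEproof}

If $\Gamma$ has a zero entry, then $J_4$ can be deleted from $F_\fb$. Indeed, an arbitrarily small mass on a triple $(s,x,y)$ with $\Gamma(y|x)>0=\Gamma(y|s)$ makes $\Lambda$ infinite. In particular, for a noiseless link of rate $R_0=\tau\log|\X|>0$,
\[
E(\kappa)=\min_{P_{\tU\tV\tW}}\max\big\{c-\min\{I(\tU;\tW),R_0\},~\kappa+c-b-a\big\}.
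\]
Theorem \ref{main} also has the following consequences for arbitrary channels.

\begin{corollary}\label{cor}
For every DMC and every $\kappa\ge0$,
\begin{equation}\label{sand}
E\big(\kappa-E_\fb(\kappa)\big)\le E_\fb(\kappa)\le E(\kappa).
\end{equation}
For TAI, each of $E(\kappa)$ and $E_\fb(\kappa)$ is positive if and only if $\kappa>\theta$.
\end{corollary}
\begin{IEEEproof}
Suppose that a pair satisfies $\max\{J_1,\dots,J_4\}\le g$. Then $d\le g$ by \eqref{id1}. Replacing $\kappa$ by $\kappa-g$ makes $J_3\le0$, and hence $J_5\le g$. Thus $F(\kappa-g)\le g$. Since $F$ is $1$-Lipschitz, letting $g$ decrease to $F_\fb(\kappa)$ proves \eqref{sand}.

Consider TAI, and suppose that $E_\fb(\kappa)=0$. The terms $J_1,J_2,J_3$ are continuous on the compact set of admissible pairs in which $\tW$ takes $|\U|+2$ values. So some pair makes all three nonpositive. By \eqref{id1}, $J_1\le0$ forces $P_{\tU\tV}=P_{UV}$, $\tV-\tU-\tW$ and $d=0$. Then $J_2\le0$ gives $I(\tU;\tW)\le\tau C$, and $J_3\le0$ gives $\kappa\le I(\tV;\tW)\le\theta$.

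Conversely, let $\kappa\le\theta$. Take an optimal $W$ in \eqref{theta}, a constant $\tS$, and a capacity-achieving input sent through $\Gamma$. Then $d=\hat d=0$ and $\Lambda\ge R_c=\tau C\ge a=c=R_s$. All five terms are nonpositive, so $E(\kappa)=0$.
\end{IEEEproof}

By \eqref{everyn}, the strong converse for TAI is thus exponential at every blocklength, with or without feedback, and whether or not $\Gamma$ has zero entries. The next example shows that feedback can help, and that the first inequality in \eqref{sand} can be an equality.

\begin{example}\label{bsc}
Consider TAI with $\tau=1$, where $U=V$ is a uniform bit under $H_0$ and $\Gamma$ is a binary symmetric channel BSC$(p)$, $0<p<1/2$. For $0<\lambda\le1$, put
\[
z=p^{1+\lambda}+(1-p)^{1+\lambda},\qquad q=p^{1+\lambda}/z,\qquad\kappa_q=\log2-h_b(q),
\]
where $h_b$ is the binary entropy. With $D_b$ the binary divergence,
\begin{equation}\label{ex1}
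E(\kappa_q)=D_b(q\|p).
\end{equation}
If $D_b(q\|p)\le D_b(\frac12\|p)$, then also
\begin{equation}\label{ex2}
E_\fb\big(\kappa_q+D_b(q\|p)\big)\le D_b(q\|p).
\end{equation}
In particular, $E_\fb(\kappa)<E(\kappa)$ on an interval $(\theta,\theta+\epsilon)$ with $\epsilon>0$.
\end{example}
\begin{IEEEproof}
Let $\tU=\tV$ be uniform with $I(\tU;\tW)=\kappa_q$. Let $\tS$ be constant, let $\tX$ be uniform, and let $\tY$ be the output of a BSC$(q)$. Then
\[
a=b=c=R_s=R_c=\kappa_q,\qquad d=D_b(q\|p),\qquad\hat d=0,\qquad\Lambda=\kappa_q-d+D_b(\tfrac12\|p).
\]
Theorem \ref{main} now gives \eqref{ex2} and the upper bound in \eqref{ex1}.

For the lower bound, take any scheme without feedback. Let $\Phi$ be the output law of $n$ uses of a BSC$(q)$ with input law $P_{X^n}$. Then $P_{Y^n}=\Phi N$, where $N$ is a power of a BSC with crossover probability below $1/2$. This $N$ is $\pi$-positive for uniform $\pi$. Apply H\"older's inequality under $P_{V^nX^n}\times P_{Y^n}$, then Jensen's inequality, then Lemma \ref{div}:
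\[
(1-\alpha_n)^{1+\lambda}\beta_n^{-\lambda}\le\sum_{x,y}\frac{P_{X^n}(x)\Gamma^n(y|x)^{1+\lambda}}{P_{Y^n}(y)^{\lambda}}
=z^n\sum_y\frac{\Phi(y)}{(\Phi N)(y)^\lambda}\le z^n\Big(\sum_y\frac{\Phi(y)}{(\Phi N)(y)}\Big)^\lambda\le z^n2^{n\lambda}.
\]
Since $\log z=-\lambda h_b(q)-(1+\lambda)D_b(q\|p)$, this proves \eqref{ex1}. By \eqref{ex1}, $E$ is strictly increasing to the right of $\theta=\kappa_p$. Comparing with \eqref{ex2} for $q$ near $p$ gives the last claim.
\end{IEEEproof}

Some restriction on the channel is necessary in Theorem \ref{main}(c). Let $0<\sigma\le1/3$, and let $K$ be a symmetric matrix on a set $\A$ of size $\nu\ge2$, with unit diagonal and all other entries in $[\sigma,1)$. Define
\[
\Theta_n(K):=\Big(\min_\mu\mu^{\mathsf T}K^{\otimes n}\mu\Big)^{-1},\qquad\Theta(K):=\lim_{n\to\infty}\Theta_n(K)^{1/n}=\sup_n\Theta_n(K)^{1/n},
\]
where $\mu$ ranges over distributions on $\A^n$. Quantities of this kind arise in the multi-letter expurgated bound \cite{Jel}, and their link with zero-error capacity goes back to Korn \cite{Korn}.

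Let $\Gamma_K$ have inputs $\A\cup\{*\}$ and outputs $\A\cup\{\bot\}$. Put $K(*,y):=\sigma$, and set
\[
\Gamma_K(y|x):=\frac{K(x,y)}{2\nu}\qquad(y\in\A),
\]
with the remaining probability assigned to $\bot$. All entries of $\Gamma_K$ are positive. For a graph $\mathsf H$ on $\A$, let $K_\sigma$ have the entry $1-\sigma$ at adjacent pairs and $\sigma$ at distinct non-adjacent pairs. The Shannon capacity of $\mathsf H$ \cite{Sha} is $\Theta(\mathsf H)=\sup_n\alpha(\mathsf H^n)^{1/n}$, where $\alpha(\mathsf H^n)$ is the independence number of the $n$th strong power.

\begin{theorem}\label{graph}
Consider TAI over $\Gamma_K$ with $\tau=1$, where under $H_0$ the source $U=V$ is uniform on a set of at least $2\nu/\sigma$ elements.
\begin{enumerate}
\item[(a)] For all $\kappa\ge0$ we have $E(\kappa)\ge\kappa+\log\sigma$. Equality holds if and only if
\[
\kappa\ge\log\frac{2\nu}{\sigma^2\,\Theta(K)} .
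\]
\item[(b)] For every graph $\mathsf H$, $\Theta(K_\sigma)\to\Theta(\mathsf H)$ as $\sigma\to0$.
\item[(c)] If $\mathsf H$ is the pentagon, $K=K_\sigma$ and $\sigma$ is small enough, then $F_\fb(\kappa)<E(\kappa)$ for some $\kappa$, and $E(\kappa')<F(\kappa')$ for some $\kappa'$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{appB}.

\section{Conclusion}
We have determined the strong converse exponent for testing against independence, and against any product alternative of full support, in three cases: all DMCs with feedback, binary-input DMCs, and factorizable DMCs. Below the threshold $\theta$, TAI is governed by the capacity of the channel alone. Above it, the exponent involves the transition law itself and can depend on feedback.

We have not determined the exponent for a general DMC without feedback. By Theorem \ref{graph}, a formula valid for all strictly positive channels would yield one for $\Theta(K)$, and hence a limiting formula for the Shannon capacity of every graph. The proof of Theorem \ref{main} shows that $E=F$ for any channel that satisfies the conclusion of Lemma \ref{proj}(iii) for all $p$. It would be interesting to characterize these channels.

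\appendices
\section{Single-letterization}\label{appA}
We prove \eqref{single} for the pair \eqref{aux}. The steps on the source side follow \cite{TW,TakW}. The chain rule gives the first relation below. The other two follow from the chain rule by dropping conditioning variables:
\begin{align}
H(\tV^n|\tY^m)&=nH(\tV|\tW),\label{A1}\\
H(\tU^n,\tV^n|\tY^m)&\le nH(\tU,\tV|\tW),\label{A2}\\
H(\tV^n|\tZ,\tU^n,\tY^m)&\le nH(\tV|\tU,\tW).\label{A3}
\end{align}
Equation \eqref{A1} gives $b_n=b$. By data processing, which removes $\tZ$, and by \eqref{A2},
\[
c_n\ge-\Ex\log P_{UV}(\tU,\tV)-\tfrac1nH(\tU^n,\tV^n|\tY^m)\ge c .
\]
By \eqref{A3},
\[
c_n-a_n=\Ex\log\frac{Q_U(\tU)}{P_{UV}(\tU,\tV)}-\tfrac1nH(\tV^n|\tZ,\tU^n,\tY^m)\ge c-a .
\]
Next, $\tS_i$ is a function of $\tY^{i-1}$, and $\tX_i$ is a function of $(\tZ,\tU^n,\tY^{i-1})$. Hence
\begin{equation}\label{A4}
H(\tY^m)\le mH(\tY|\tS),\qquad H(\tY^m|\tZ,\tU^n)\le mH(\tY|\tS,\tX).
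\end{equation}
The first of these is $h_n\le h$. Finally, the chain rule for divergence gives
\[
n\Delta=D(P_{\tZ\tU^n}\|P_ZP_U^n)+D(P_{\tY^m|\tZ\tU^n}\|\gamma|P_{\tZ\tU^n})+D(P_{\tV^n|\tZ\tU^n\tY^m}\|P_{V|U}^n|P_{\tZ\tU^n\tY^m}).
\]
The first term is at least $nD(P_{\tU}\|P_U)$, because $H(\tU^n)\le nH(\tU)$. The second is at least $nd$, by \eqref{A4}. The third is at least $nD(P_{\tV|\tU\tW}\|P_{V|U}|P_{\tU\tW})$, by \eqref{A3}. By \eqref{id1}, $\Delta\ge J_1$.

\section{Proof of Theorem \ref{graph}}\label{appB}
Write $\Gamma=\Gamma_K$, $\Theta_n=\Theta_n(K)$ and $\omega=1/(2\nu)$. We have $1\le\Theta_n\le\sigma^{-n}$ and $\Gamma(\bot|x)\ge1/2$. Let $\rho<1$ be the maximum of $2\sigma$ and the off-diagonal entries of $K$. For all $x,x',y$,
\begin{equation}\label{ratio}
\frac{\Gamma(y|x)}{\Gamma(y|x')}\le\begin{cases}1/\sigma,&y=x,\\ \rho/\sigma,&y\ne x.\end{cases}
\end{equation}
The output law $P_{Y^n}$ is the same under both hypotheses. Let $L(x,y):=\Gamma^n(y|x)/P_{Y^n}(y)$. This is the density of $P_{V^nX^nY^n}$ with respect to $P_{V^nX^n}\times P_{Y^n}$, and the $(V^n,Y^n)$-marginal of the latter is the law under $H_1$. By \eqref{ratio}, $L\le\sigma^{-n}$. Hence $1-\alpha_n\le\sigma^{-n}\beta_n$, and $E(\kappa)\ge\kappa+\log\sigma$.

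\step{Sufficiency in (a)}
Let $\mu$ attain $\Theta_n$. By the first-order optimality conditions, $(K^{\otimes n}\mu)(x)=1/\Theta_n$ on the support of $\mu$. Assign $\lfloor|\U|^n\sigma^n\Theta_n\mu(x)\rfloor$ source sequences to each input $x\in\A^n$, and assign the others to $(*,\dots,*)$. Call this encoder $f$. Rounding loses probability at most $(\nu/|\U|)^n\le\sigma^n/2$. The detector accepts if $Y^n=f(V^n)\in\A^n$. Then
\[
1-\alpha_n\ge\tfrac12(\omega\sigma)^n\Theta_n .
\]
Every accepted output $y$ lies in the support of $\mu$, so
\[
P_{Y^n}(y)\le(\omega\sigma)^n+(\omega\sigma)^n\Theta_n\,(K^{\otimes n}\mu)(y)=2(\omega\sigma)^n .
\]
Since $\Gamma^n(y|y)=\omega^n$, it follows that $\beta_n\le2\sigma^n(1-\alpha_n)$. By thinning, $E(\kappa)=\kappa+\log\sigma$ whenever $\kappa+\log\sigma\ge-\log(\omega\sigma\Theta(K))$. This is the stated condition.

\step{Necessity in (a)}
Suppose that $E(\kappa)=\kappa+\log\sigma$. Take schemes with $\beta_n\le e^{-n\kappa}$ and $1-\alpha_n=e^{-nE(\kappa)+o(n)}$. Put $z_n:=\frac12(1-\alpha_n)e^{n\kappa}=\sigma^{-n}e^{o(n)}$. Since $1-\alpha_n\le\Pr[L(X^n,Y^n)>z_n]+z_n\beta_n$, we have
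\begin{equation}\label{half}
1-\alpha_n\le2\Pr[L(X^n,Y^n)>z_n].
\end{equation}
By \eqref{ratio}, $L(x,y)>z_n$ implies that $x$ and $y$ differ in at most $k_n$ places, for some sequence $k_n=o(n)$.

Let $\mathcal G$ be the set of inputs $x$ for which some $y$ has $L(x,y)>z_n$. For $x\in\mathcal G$, obtain $\bar x\in\A^n$ by replacing each $*$ with a fixed element of $\A$. Then $\bar x$ is within distance $k_n$ of both $x$ and such a $y$. As $\Gamma$ is strictly positive, changing $o(n)$ input or output symbols changes $\Gamma^n$ by a factor $e^{o(n)}$. Therefore, uniformly in $x\in\mathcal G$,
\[
\omega^n\sum_{x'\in\mathcal G}P_{X^n}(x')K^{\otimes n}(\bar x',\bar x)\le e^{o(n)}P_{Y^n}(y)\le e^{o(n)}\,\frac{\Gamma^n(y|x)}{z_n}\le e^{o(n)}(\omega\sigma)^n .
\]
Averaging over $x\sim P_{X^n}(\cdot|\mathcal G)$ gives $P_{X^n}(\mathcal G)\le e^{o(n)}\sigma^n\Theta_n$. For any input, the output falls within distance $k_n$ of it with probability at most $\binom n{k_n}\omega^{n-k_n}=e^{o(n)}\omega^n$. By \eqref{half}, $1-\alpha_n\le e^{o(n)}(\omega\sigma)^n\Theta_n$. Thus $\kappa+\log\sigma\ge-\log(\omega\sigma\Theta(K))$.

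\step{Proof of (b)}
The Motzkin--Straus theorem \cite{MS} states that a graph with adjacency matrix $A$ has independence number $1/\min_\mu\mu^{\mathsf T}(I+A)\mu$. Let $A$ be the adjacency matrix of $\mathsf H$. Entrywise, $K_\sigma^{\otimes n}\ge(1-\sigma)^n(I+A)^{\otimes n}$. Hence
\begin{equation}\label{ms}
\Theta_n(K_\sigma)\le(1-\sigma)^{-n}\alpha(\mathsf H^n).
\end{equation}
Taking $\mu$ uniform on a maximum independent set of $\mathsf H^k$ gives $1/\Theta_k(K_\sigma)\le1/\alpha(\mathsf H^k)+\sigma$. So for every $k$,
\[
\big(1/\alpha(\mathsf H^k)+\sigma\big)^{-1/k}\le\Theta(K_\sigma)\le\Theta(\mathsf H)/(1-\sigma).
\]
Let $\sigma\to0$ and then take the supremum over $k$.

\step{Proof of (c)}
The pentagon has $\nu=5$, $\alpha(\mathsf H)=2$ and $\Theta(\mathsf H)=\sqrt5$ \cite{Lov}. By (b) and \eqref{ms}, we can choose $\sigma\le1/5$ so that
\begin{equation}\label{order}
\Theta_1<\Theta(K)<\nu .
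\end{equation}
Since $U=V$, every admissible pair has $a=b=c$.

First let $\kappa=\log(2/\sigma^2)$. Take $\tU$ uniform with $I(\tU;\tW)=-\log\sigma$. Take $\tS=*$, and $\tX=\tY$ uniform on $\A$. Then $J_1=\log(2\nu)$ and $J_2=J_3=J_4=\log(2/\sigma)$. Hence $F_\fb(\kappa)\le\kappa+\log\sigma$. By (a) and \eqref{order}, $\kappa+\log\sigma<E(\kappa)$.

Next let $\kappa'=\log\big(2\nu/(\sigma^2\Theta(K))\big)$, so that $E(\kappa')=\kappa'+\log\sigma$. Suppose that $F(\kappa')=E(\kappa')$. Because $\Gamma$ is strictly positive, all five terms are continuous, and the infimum is attained. At a minimizer, $J_4\le\kappa'+\log\sigma$ gives $\Lambda\ge-\log\sigma$. By \eqref{ratio}, $\tY=\tX\in\A$ almost surely. Hence $d=\log(2\nu)$ and
\begin{equation}\label{lastJ}
2J_5=\kappa'+2\log(2\nu)-(R_c+\hat d).
\end{equation}
Here $R_c+\hat d-\log(2\nu)$ is the average over $s$ of
\[
\min\big\{I(X;X')-\Ex\log K(X,X')\big\},
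\]
where the minimum is over couplings whose marginals both equal $r:=P_{\tX|\tS=s}$. The minimizing coupling is unique, hence symmetric. As in Lemma \ref{proj}(ii), it therefore has the form $\mu(x)\mu(x')K(x,x')/\mu^{\mathsf T}K\mu$ for some distribution $\mu$. The minimum then equals $-2D(r\|\mu)-\log\mu^{\mathsf T}K\mu$, which is at most $\log\Theta_1$. So $R_c+\hat d\le\log(2\nu\Theta_1)$. Together with \eqref{lastJ} and $J_5\le\kappa'+\log\sigma$, this gives $\kappa'\ge\log\big(2\nu/(\sigma^2\Theta_1)\big)$, which contradicts \eqref{order}. Thus $E(\kappa')<F(\kappa')$.

\end{document}
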